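# Saddle points and convexification for all multipliers under a second-order condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Increasing transformations of the objective and constraints of a $C^2$ program are known to produce a local saddle point and a locally convex Lagrangian at one multiplier. We assume a second-order condition at every Fritz John multiplier of a point and take the ground set to be closed and convex. On a fixed small ball, for all sufficiently curved transformations, the Lagrangian then has exactly one stationary point for every nonnegative multiplier, and this point is its minimizer on the ball. The condition is necessary and sufficient for a quantitative form of this property. If it holds throughout a compact ground set, the ball can be replaced by the whole set. At an interior point, the condition is also equivalent to local strong convexity of all the suitably transformed functions along the geodesics of one Finsler metric. Riemannian metrics do not always suffice.

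**Keywords** Nonconvex optimization · Saddle point · Convexification · Local duality · Finsler metric

## 1 Introduction

This paper is concerned with the program

$$(P):\quad \min f_0(x)\quad\text{s.t. } f_i(x)\le b_i,\ i=1,\dots,m,\quad x\in X,$$

where $f_0,\dots,f_m\in C^2(R^n)$ and $X$ is nonempty, closed and convex. Dual methods rely on two properties of the Lagrangian of (P): the existence of a saddle point, and convexity in $x$. Both can fail, even locally.

One remedy is to replace $f_i$ by $\psi_{ip}(f_i)$, where $\psi_{ip}$ is increasing and $p$ is a parameter. Powers were used by Li [2], Xu [3], and Li and Sun [4]. Li, Wang, Liang and Pardalos [1] treated a general class of transformations. Under a second-order condition at a multiplier $\lambda^*$, they obtained, for large $p$, a local saddle point [1, Theorem 3.1] and a positive definite Hessian [1, Theorem 4.1]. These conclusions concern one multiplier and one right-hand side, on a neighborhood that may depend on $p$. Example 5.1 shows that the region of convexity can indeed shrink as $p$ grows, and that convexity can be lost at other multipliers.

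Later work has gone in two directions. Sun, Li and McKinnon [5] and Dolgopolik [6] obtained local saddle points for broad classes of augmented Lagrangians, and global ones from hypotheses at the global solutions. Rockafellar [7] characterized the local convexity of the augmented Lagrangian for all multipliers *near a given one*. None of these results excludes spurious stationary points at an arbitrary multiplier, such as the one from which a dual search starts.

Our purpose is to remove the restriction on the multiplier, within the class of transformations of [1]. The results are as follows.

1. A second-order condition at all Fritz John multipliers of $x^*$ is necessary and sufficient for a growth inequality that holds on a fixed ball, for all multipliers and all sufficiently curved transformations (Theorem 3.1). Both theorems of [1] are special cases of the general form of this theorem.
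2. If $X$ is compact and the condition holds at every point of $X$, the inequality holds on all of $X$, and conversely (Theorem 3.2).
3. On these sets, a saddle point exists for every right-hand side with more than one feasible point. Dual gradient ascent then converges in $x$ from any initial multiplier (Corollaries 3.1 and 3.2).
4. For $x^*\in\operatorname{int}X$, the condition is equivalent to simultaneous strong convexity of the transformed functions, near $x^*$, in a Finsler metric (Theorem 4.1).

No constraint qualification is assumed. Suppose that $x^*$ is an interior Kuhn–Tucker point with linearly independent active gradients. Then the hypothesis of items 1 and 4 is exactly that of [1], so the stronger conclusions cost nothing. With several multipliers, or on the boundary of $X$, our hypothesis can be more demanding, but it is necessary for the conclusions.

Several ideas are borrowed. The use of the curvature of a small ball comes from Polyak's convexity principle [8]; see also [9]. Polyak's principle requires a surjective Jacobian of $(f_0,\dots,f_m)$, which excludes the points that carry a multiplier. Our growth inequality has the form of variational strong convexity [7]. At an interior point satisfying the Mangasarian–Fromovitz condition, our hypothesis is the strong second-order condition of Kojima [10]. Correcting second derivatives by a common curved path goes back to Craven [11] and to geodesic convexity [12].

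Section 2 introduces the transformations and the condition. Section 3 contains the saddle point results and Section 4 the convexification. Two examples are worked out in Section 5, and Section 6 concludes.

## 2 The transformations and the second-order condition

For $\lambda\in R^{m+1}_+$, indexed by $0,\dots,m$, put $|\lambda|=\sum_i\lambda_i$ and $\Delta=\{\lambda\ge0:|\lambda|=1\}$. The normal cone of a convex set $C$ at $y$ is $N_C(y)$. A point $y\in C$ is *stationary* for $h$ on $C$ if $0\in\nabla h(y)+N_C(y)$.

**Definition 2.1** Let $k\in R^{m+1}$ and let $C$ be compact and convex. The class $\Psi_k(C)$ consists of all $\psi=(\psi_0,\dots,\psi_m)$ with the following properties:

1. $\psi_i$ is $C^2$ with $\psi_i'>0$ on an open interval containing $f_i(C)$, and containing $b_i$ if $i\ge1$.
2. $\psi_i''/\psi_i'\ge k_i$ on $f_i(C)$.

For example, $\psi_i(t)=e^{pt}$ satisfies property 2 for all large $p$. So does $\psi_i(t)=t^p$ when $f_i>0$ on $C$. The identity satisfies it with $k_i=0$.

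On $C$, Problem (P) is equivalent to

$$(EP):\quad \min \psi_0(f_0(x))\quad\text{s.t. } \psi_i(f_i(x))\le\psi_i(b_i),\ i=1,\dots,m.$$

For $0\ne\mu\in R_+^{m+1}$ define

$$L(x,\mu)=\mu_0\psi_0(f_0(x))+\sum_{i=1}^m\mu_i[\psi_i(f_i(x))-\psi_i(b_i)],\qquad \omega_i(y)=\mu_i\psi_i'(f_i(y)).$$

The Lagrangian of [1] is the case $\mu_0=1$. If $A(y)$ is the matrix with columns $\nabla f_0(y),\dots,\nabla f_m(y)$, then $\nabla L(y,\mu)=A(y)\omega(y)$.

Put $E_c(t)=(e^{ct}-1)/c$ for $c\ne0$, and $E_0(t)=t$.

**Lemma 2.1** *If $\psi\in\Psi_k(C)$ and $x,y\in C$, then*

$$L(x,\mu)-L(y,\mu)\ge\sum_{i=0}^m\omega_i(y)E_{k_i}\big(f_i(x)-f_i(y)\big).\tag{2.1}$$

*Equality holds if $\psi_i=E_{k_i}$ for all $i$.*

*Proof* The function $\psi_i'(t)e^{-k_it}$ is nondecreasing on the interval $f_i(C)$. Hence $\psi_i'(t)-\psi_i'(s)e^{k_i(t-s)}$ is nonnegative for $t\ge s$ and nonpositive for $t\le s$. Integration gives $\psi_i(t)-\psi_i(s)\ge\psi_i'(s)E_{k_i}(t-s)$, with equality for $\psi_i=E_{k_i}$. Multiply by $\mu_i$ and sum. □

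Fix $x^*\in X$, a closed cone $K\subseteq R^{m+1}_+$, and a set $S$ with $x^*\in S\subseteq X$. Our main interest is the **full case**, $K=R^{m+1}_+$ and $S=X$. Other choices serve to recover [1]. In local statements, the constraints that are inactive at $x^*$ may be deleted beforehand.

Write $a_i=\nabla f_i(x^*)$ and $A=A(x^*)$, and let

$$\Lambda=\{\lambda\in K:-A\lambda\in N_X(x^*)\},\qquad M(\lambda)=\{d:\lambda_ia_i^Td=0,\ i=0,\dots,m\},$$

$$H(\lambda)=\sum_{i=0}^m\lambda_i\nabla^2f_i(x^*),\qquad Q_k(\lambda,d)=d^TH(\lambda)d+\sum_{i=0}^mk_i\lambda_i(a_i^Td)^2 .$$

The next quantity measures the curvature of $X$. For $\lambda\in\Lambda$ and $\|d\|=1$, let $\tau(\lambda,d)$ be the infimum of

$$\liminf_{j\to\infty}\ \frac{-2\nu_j^T(x_j-y_j)}{\|x_j-y_j\|^2}\tag{2.2}$$

over all sequences $x_j\in X$, $y_j\in S$, $\nu_j\in N_X(y_j)$ with $x_j\neq y_j$ and

$$x_j\to x^*,\qquad y_j\to x^*,\qquad \nu_j\to-A\lambda,\qquad \frac{x_j-y_j}{\|x_j-y_j\|}\to d.$$

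The infimum of the empty set is $+\infty$. For $S=X$, this is the strict second subderivative of the indicator function of $X$; see [13].

The following facts are immediate from the definition.

- $\tau$ is nonnegative and positively homogeneous in $\lambda$. It is lower semicontinuous, by a diagonal argument.
- If $\tau(\lambda,d)<\infty$, then $d^TA\lambda=0$.
- If $x^*\in\operatorname{int}X$, then $\tau=0$.
- If $S=\{x^*\}$, then $\tau(\lambda,d)=+\infty$ unless $d$ is in the tangent cone of $X$ at $x^*$.

**Definition 2.2** *Condition (C)* holds at $x^*$ if

$$d^TH(\lambda)d+\tau(\lambda,d)>0\quad\text{for all }0\ne\lambda\in\Lambda\text{ and all unit }d\in M(\lambda).$$

*Condition* $(C_k)$ holds at $x^*$ if

$$Q_k(\lambda,d)+\tau(\lambda,d)>0\quad\text{for all }0\ne\lambda\in\Lambda\text{ and all unit }d\in R^n.$$

Both conditions are vacuous when $\Lambda=\{0\}$. The next lemma is a version of the Finsler–Debreu lemma [14].

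**Lemma 2.2** *Condition $(C_k)$ implies (C). If (C) holds, then for every $k_0\in R$ there is $q$ such that $(C_k)$ holds with $k=(k_0,q,\dots,q)$.*

*Proof* The first assertion holds because $Q_k(\lambda,d)=d^TH(\lambda)d$ on $M(\lambda)$.

Suppose that the second fails. For $q=1,2,\dots$ there are $\lambda^q\in\Lambda\cap\Delta$ and unit vectors $d_q$ with

$$d_q^TH(\lambda^q)d_q+k_0\lambda_0^q(a_0^Td_q)^2+q\sum_{i\ge1}\lambda_i^q(a_i^Td_q)^2+\tau(\lambda^q,d_q)\le0 .$$

Pass to a subsequence with $(\lambda^q,d_q)\to(\lambda,d)$. The first two terms are bounded and the last two are nonnegative. Hence $\lambda_ia_i^Td=0$ for $i\ge1$, and $\tau(\lambda,d)<\infty$. The latter gives $d^TA\lambda=0$, so also $\lambda_0a_0^Td=0$. Thus $d\in M(\lambda)$. In the limit $d^TH(\lambda)d+\tau(\lambda,d)\le0$, contrary to (C). □

## 3 Local and global saddle point results

**Definition 3.1** Let $\sigma,\varepsilon>0$. A compact convex set $C\subseteq X$ has *property* $P(k,\sigma,\varepsilon)$ if

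$$L(x,\mu)\ge L(y,\mu)+v^T(x-y)+\sigma|\omega(y)|\,\|x-y\|^2\qquad\text{for all }x\in C\tag{3.1}$$

whenever $\psi\in\Psi_k(C)$, $0\ne\mu\ge0$, $y\in S\cap C$, $\omega(y)\in K$, and

$$v\in\nabla L(y,\mu)+N_C(y),\qquad\|v\|\le\varepsilon|\omega(y)|.$$

In the full case, $\mu$ and $y$ are unrestricted. Taking $v=0$ then shows that every stationary point is a global minimizer on $C$, with quadratic growth.

Let $B_\delta$ be the closed Euclidean ball of radius $\delta$ about $x^*$, and put $X_\delta=X\cap B_\delta$.

**Theorem 3.1** *For each $k\in R^{m+1}$ the following are equivalent.*

*(a) Condition $(C_k)$ holds at $x^*$.*

*(b) There are $\sigma,\varepsilon,\delta_0>0$ such that $X_\delta$ has property $P(k,\sigma,\varepsilon)$ for every $\delta\in(0,\delta_0]$.*

*(c) Some compact convex neighborhood of $x^*$ relative to $X$ has property $P(k,\sigma,\varepsilon)$ for some $\sigma,\varepsilon>0$.*

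*Consequently, (b) holds for some $k$ if and only if (C) holds at $x^*$. In that case $k_0$ can be prescribed.*

*Proof* We begin with an expansion. Let $\omega^j\to\lambda$ and $x_j,y_j\to x^*$. Suppose that $r_j=\|x_j-y_j\|>0$ and $(x_j-y_j)/r_j\to d$. Put $g_j=A(y_j)\omega^j$. Taylor's formula on the segment $[y_j,x_j]$ and continuity of the Hessians give

$$\sum_i\omega_i^jE_{k_i}\big(f_i(x_j)-f_i(y_j)\big)=g_j^T(x_j-y_j)+\tfrac12r_j^2\big(Q_k(\lambda,d)+o(1)\big).\tag{3.2}$$

(a)⇒(b). Suppose that (b) fails with $\sigma=\varepsilon=\delta_0=1/j$ for every $j$. Apply Lemma 2.1 and divide by $|\omega(y)|$. We obtain $\delta_j\le1/j$, $\omega^j\in K\cap\Delta$, $x_j\in X_{\delta_j}$, $y_j\in S\cap X_{\delta_j}$ and $v_j\in g_j+N_{X_{\delta_j}}(y_j)$ such that $\|v_j\|\le1/j$ and

$$\sum_i\omega_i^jE_{k_i}\big(f_i(x_j)-f_i(y_j)\big)<v_j^T(x_j-y_j)+r_j^2/j.\tag{3.3}$$

In particular $r_j>0$. Along a subsequence, $\omega^j\to\lambda\in K\cap\Delta$ and $(x_j-y_j)/r_j\to d$.

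Since $X$ meets the interior of $B_{\delta_j}$, the normal cones add [15, Corollary 23.8.1]. Thus

$$v_j=g_j+\nu_j+t_j(y_j-x^*),\qquad\nu_j\in N_X(y_j),\quad t_j\ge0,\tag{3.4}$$

where $t_j=0$ unless $\|y_j-x^*\|=\delta_j$. If $t_j>0$, then $\|x_j-x^*\|\le\|y_j-x^*\|$. Expanding the squares gives, in every case,

$$-t_j(y_j-x^*)^T(x_j-y_j)\ge\tfrac12t_jr_j^2.\tag{3.5}$$

Let $s_j=-2\nu_j^T(x_j-y_j)/r_j^2\ge0$. Substituting (3.2), (3.4) and (3.5) into (3.3) yields

$$Q_k(\lambda,d)+s_j+t_j\le o(1).\tag{3.6}$$

Hence $t_j$ is bounded, and $t_j(y_j-x^*)\to0$. By (3.4), $\nu_j\to-A\lambda$. Since the normal cone mapping has closed graph, $\lambda\in\Lambda$.

The sequences $x_j,y_j,\nu_j$ are therefore admissible in (2.2). By (3.6),

$$\tau(\lambda,d)\le\liminf s_j\le-Q_k(\lambda,d),$$

which contradicts $(C_k)$.

(b)⇒(c) is clear.

(c)⇒(a). Let $C$ be the neighborhood, let $\lambda\in\Lambda\cap\Delta$ and $\|d\|=1$, and take any sequences admissible in (2.2). For large $j$ we have $x_j,y_j\in C$.

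Choose $\psi_i=E_{k_i}$ and $\mu_i^j=\lambda_ie^{-k_if_i(y_j)}$, so that $\omega(y_j)=\lambda$. The vectors $v_j=A(y_j)\lambda+\nu_j$ tend to zero and belong to $\nabla L(y_j,\mu^j)+N_C(y_j)$. Hence (3.1) applies for large $j$. By the equality in Lemma 2.1 and by (3.2), it reads

$$Q_k(\lambda,d)+s_j\ge2\sigma+o(1).$$

Thus $Q_k(\lambda,d)+\tau(\lambda,d)\ge2\sigma$.

The last assertion of the theorem follows from Lemma 2.2. □

To pass from balls to the whole of $X$ we use a standard fact of mountain pass type. We include its proof.

**Lemma 3.1** *Let $X$ be compact and convex, and let $\Phi$ be $C^2$ near $X$. Suppose that $\Phi$ has finitely many stationary points on $X$, all of which are strict local minimizers on $X$. Then it has exactly one.*

*Proof* Let $\ell>0$ be a Lipschitz constant of $\nabla\Phi$ on $X$. Let $T(x)$ be the projection of $x-\nabla\Phi(x)/\ell$ onto $X$. The map $T$ is continuous, its fixed points are the stationary points, and

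$$\Phi(Tx)\le\Phi(x)-\tfrac\ell2\|Tx-x\|^2 .$$

So along each orbit the steps tend to zero and every cluster point is stationary. As there are finitely many stationary points, each orbit converges to one of them.

Fix a stationary point $z$. Choose $r>0$ so that, within distance $r$ of $z$ in $X$, the point $z$ is the only stationary point and the only minimizer. Choose $r'<r$ so that $\|x-z\|<r'$ implies $\|Tx-z\|<r$. Choose $\eta>\Phi(z)$ with $\Phi(x)\geq\eta$ whenever $x\in X$ and $r'\le\|x-z\|\le r$.

The set $W=\{x\in X:\|x-z\|<r',\ \Phi(x)<\eta\}$ is open in $X$ and invariant under $T$. All orbits in it converge to $z$. Hence the basin $\bigcup_jT^{-j}(W)$ of $z$ is open. The basins partition the connected set $X$, so there is only one. □

**Theorem 3.2** *Let $X$ be compact, and consider the full case.*

*(a) The set $X$ has property $P(k,\sigma,\varepsilon)$ for some $\sigma,\varepsilon>0$ if and only if $(C_k)$ holds at every point of $X$.*

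*(b) Such a $k$ exists if and only if (C) holds at every point of $X$. In that case $k_0$ can be prescribed.*

*Proof* (a) Necessity follows from Theorem 3.1, (c)⇒(a).

For sufficiency, use Theorem 3.1 to cover $X$ by the interiors of finitely many closed balls $B^l$ such that every $X\cap B^l$ has property $P(k,\sigma_1,\varepsilon_1)$. Let $D$ be the diameter of $X$, and put

$$c=\min\{e^{k_i(f_i(z)-f_i(y))}:y,z\in X,\ 0\le i\le m\}>0 .$$

Choose $\sigma,\varepsilon>0$ with $\sigma<c\sigma_1$ and $\varepsilon+2\sigma D\le c\varepsilon_1$.

Fix $\omega\in\Delta$, $y\in X$, and $v\in A(y)\omega+N_X(y)$ with $\|v\|\le\varepsilon$. Put

$$G(x)=\sum_i\omega_iE_{k_i}\big(f_i(x)-f_i(y)\big),\qquad\Phi(x)=G(x)-v^T(x-y)-\sigma\|x-y\|^2 .$$

By Lemma 2.1 and homogeneity, it is enough to prove that $\Phi\ge0$ on $X$. Note that $y$ is stationary for $\Phi$ and that $\Phi(y)=0$.

Up to a constant, $G$ equals $L(\cdot,\mu)$ with $\psi_i=E_{k_i}$ and $\mu_i=\omega_ie^{-k_if_i(y)}$. The weights of this Lagrangian at any $z\in X$ have sum at least $c$.

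Let $z$ be any stationary point of $\Phi$ on $X$, and choose $l$ with $z\in\operatorname{int}B^l$. The vector $v'=v+2\sigma(z-y)$ lies in $\nabla G(z)+N_X(z)$, and $\|v'\|\le c\varepsilon_1$. By (3.1), for $x\in X\cap B^l$,

$$\Phi(x)-\Phi(z)=G(x)-G(z)-v'^T(x-z)-\sigma\|x-z\|^2\ge(c\sigma_1-\sigma)\|x-z\|^2 .$$

So $z$ is the unique minimizer of $\Phi$ on $X\cap B^l$. Therefore $\Phi$ has finitely many stationary points, and all are strict local minimizers. By Lemma 3.1, $y$ is the only one. A global minimizer exists and is stationary, so it is $y$. Hence $\Phi\ge0$.

(b) Necessity follows from (a) and Lemma 2.2. Conversely, fix $k_0$. By Lemma 2.2 and Theorem 3.1, each $z\in X$ is the center of a ball whose intersection with $X$ has property $P$ for some $k=(k_0,q(z),\dots,q(z))$. By the implication (c)⇒(a) of that theorem, $(C_k)$ holds at all points of $X$ interior to this ball. Take a finite subcover and the largest $q(z)$. Since $Q_k$ is nondecreasing in $k$, part (a) applies. □

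In the next two corollaries we are in the full case, $C$ has property $P(k,\sigma,\varepsilon)$, and $\psi\in\Psi_k(C)$. Thus $C$ may be a set $X_\delta$ from Theorem 3.1, or the set $X$ from Theorem 3.2.

**Corollary 3.1** *(i) For every $0\ne\mu\ge0$, the function $L(\cdot,\mu)$ has exactly one stationary point on $C$, and this point is its global minimizer on $C$.*

*(ii) Let $b$ be any right-hand side for which (P) has more than one feasible point in $C$. Then (P), restricted to $C$, has exactly one local solution $\bar x$. There is $\bar u\in R^m_+$ such that*

$$L(\bar x,(1,u))\le L(\bar x,(1,\bar u))\le L(x,(1,\bar u))\qquad\text{for all }x\in C,\ u\ge0.\tag{3.7}$$

*Every Fritz John multiplier $\lambda$ of the restricted problem at $\bar x$ has $\lambda_0>0$ and gives such a vector, namely $\bar u_i=\lambda_i\psi_0'(f_0(\bar x))/(\lambda_0\psi_i'(f_i(\bar x)))$.*

*Proof* (i) A minimizer exists and is stationary. By (3.1) with $v=0$, every stationary point is the unique minimizer.

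(ii) A solution exists by compactness. Let $\bar x$ be any local solution. The Fritz John rule [16, Theorem 6.1.1] gives $0\ne\lambda\ge0$ with

$$-A(\bar x)\lambda\in N_C(\bar x),\qquad\lambda_i(f_i(\bar x)-b_i)=0\quad(i\ge1).$$

For any such $\lambda$, put $\mu_i=\lambda_i/\psi_i'(f_i(\bar x))$. By (i), $\bar x$ is the unique minimizer of $L(\cdot,\mu)$ on $C$. For every feasible $x\ne\bar x$ in $C$ we therefore have

$$\mu_0\psi_0(f_0(x))\ge L(x,\mu)>L(\bar x,\mu)=\mu_0\psi_0(f_0(\bar x)).$$

Such an $x$ exists, so $\mu_0>0$ and $\bar x$ is the unique global solution. Division by $\mu_0$ gives the right inequality in (3.7). The left one follows from feasibility and complementarity. □

For $u\in R^m_+$, let $x(u)$ be the stationary point of $L(\cdot,(1,u))$ on $C$, and let $\theta(u)=L(x(u),(1,u))$ be the dual function. Put $g(x)=\big(\psi_i(f_i(x))-\psi_i(b_i)\big)_{i=1}^m$. Let $\ell>0$ be a Lipschitz constant of $g$ on $C$, and let $\beta=\sigma\min_{x\in C}\psi_0'(f_0(x))$.

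**Corollary 3.2** *The function $\theta$ is differentiable on all of $R^m_+$, with gradient $g(x(u))$. Suppose that $b$ is as in Corollary 3.1(ii) and $0<s\le2\beta/\ell^2$. For every $u^0\ge0$, the iteration $u^{j+1}=[u^j+s\,g(x(u^j))]_+$ satisfies*

$$\|x(u^j)-\bar x\|^2\le\frac{\|u^0-\bar u\|^2}{2\beta sj},\qquad j\ge1 .$$

*Proof* Let $u,w\ge0$ and $r=\|x(w)-x(u)\|$. By (3.1),

$$\theta(w)\ge\theta(u)+\beta r^2+(w-u)^Tg(x(w)).$$

Use the Lipschitz bound on $g$ and minimize over $r$. Together with $\theta(w)\le L(x(u),(1,w))$, this gives

$$-\frac{\ell^2}{4\beta}\|w-u\|^2\le\theta(w)-\theta(u)-g(x(u))^T(w-u)\le0.\tag{3.8}$$

This proves differentiability.

The rest is the usual estimate for projected gradients. By (3.8) and the projection inequality,

$$\theta(w)-\theta(u^{j+1})\le\frac{\|w-u^j\|^2-\|w-u^{j+1}\|^2}{2s}\qquad(w\ge0).$$

The choice $w=u^j$ shows that $\theta(u^j)$ is nondecreasing. Summing with $w=\bar u$ then gives $\theta(\bar u)-\theta(u^j)\le\|u^0-\bar u\|^2/(2sj)$. Finally, by (3.1) and (3.7),

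$$\beta\|x(u^j)-\bar x\|^2\le L(\bar x,(1,u^j))-\theta(u^j)\le\theta(\bar u)-\theta(u^j).\qquad\square$$

**Remark 3.1** To recover [1, Theorem 3.1], take $S=\{x^*\}$ and let $K$ be the ray through $(1,\lambda^*)$. If the ground set is only locally convex, replace it by the closure of a convex neighborhood of $x^*$ in it. The tangent cone does not change.

The hypothesis of [1] is that $H(1,\lambda^*)$ is positive definite on the tangent directions in $M(1,\lambda^*)$. This implies (C). For each large $p$, the transformations of [1] lie in $\Psi_k(X_\delta)$ for small $\delta$, with $k_0=-1$. So (3.1) with $y=x^*$ and $v=0$ gives their saddle point. With $X=R^n$, the quadratic growth in (3.1) gives the positive definite Hessian of [1, Theorem 4.1].

For powers and exponentials, a single $\delta$ serves all large $p$.

**Remark 3.2** The choice of the transformation and a lower bound for $p$ are raised as open questions in [1]. For property $P$ on small balls, Theorem 3.1 gives an exact answer. In the full case with $x^*\in\operatorname{int}X$, condition $(C_k)$ is the finite system

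$$H(\lambda)+\sum_ik_i\lambda_ia_ia_i^T\succ0,\tag{3.9}$$

where $\lambda$ runs through the vertices of $\Lambda\cap\Delta$. For $\psi_0(t)=t$ and $\psi_i(t)=e^{pt}$, $i\ge1$, the usable $p>0$ are exactly those for which $k=(0,p,\dots,p)$ solves (3.9).

## 4 Convexification of the objective and all constraints

In this section $x^*\in\operatorname{int}X$, and we are in the full case. Thus $\Lambda=\{\lambda\ge0:A\lambda=0\}$. Ordinary convexity for all multipliers cannot be expected (Example 5.1). We show that it holds once straight lines are replaced by the geodesics of a suitable metric.

A *reversible Finsler metric* on $R^n$ is a function $F(x,d)$ that is positive and smooth for $d\ne0$, satisfies $F(x,td)=|t|F(x,d)$, and has $\nabla_d^2F^2\succ0$ for $d\ne0$. It is Riemannian if $F^2$ is quadratic in $d$.

Geodesics of constant speed are the solutions of the Euler–Lagrange equation of $\frac12F^2$. This equation has the form $\gamma''=\Gamma(\gamma,\gamma')$, where $\Gamma$ is smooth for $d\neq0$ and homogeneous of degree two in $d$. We use the Hopf–Rinow theorem: in a complete connected Finsler manifold, any two points are joined by a minimizing geodesic [17, Theorem 6.6.1].

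**Theorem 4.1** *Let $x^*\in\operatorname{int}X$. For each $k\in R^{m+1}$ the following are equivalent.*

*(a) Condition $(C_k)$ holds at $x^*$ in the full case.*

*(b) There are a reversible Finsler metric and $c,\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, any two points of $B_\delta$ are joined by a minimizing geodesic lying in $B_\delta$, and*

$$\frac{d^2}{dt^2}\psi_i\big(f_i(\gamma(t))\big)\ge c\,\psi_i'\big(f_i(\gamma(t))\big)\,\|\gamma'(t)\|^2,\qquad i=0,\dots,m,\tag{4.1}$$

*for every $\psi\in\Psi_k(B_\delta)$ and every geodesic $\gamma$ in $B_\delta$.*

*Proof* Put $q_i(d)=d^T\nabla^2f_i(x^*)d+k_i(a_i^Td)^2$.

(b)⇒(a). Take $\psi_i(t)=E_{k_i}(t-f_i(x^*))$ and the geodesic with $\gamma(0)=x^*$ and $\gamma'(0)=d$, where $\|d\|=1$. Then (4.1) gives $q_i(d)+a_i^T\gamma''(0)\ge c$. Multiply by $\lambda_i$, where $0\neq\lambda\in\Lambda$, and sum. Since $A\lambda=0$, we get $Q_k(\lambda,d)\ge c|\lambda|>0$.

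(a)⇒(b). We proceed in three steps.

*Step 1: a common acceleration.* For each unit vector $d$ there is $w\in R^n$ with $q_i(d)+a_i^Tw>0$ for all $i$. Otherwise the affine set $\{(q_i(d)+a_i^Tw)_i:w\in R^n\}$ misses the open positive orthant. Separation then gives $0\ne\lambda\ge0$ with $A\lambda=0$ and $Q_k(\lambda,d)\le0$, contrary to (a).

The inequalities are open in $d$ and convex in $w$. A partition of unity therefore gives a smooth choice $w=W(d)$ on the unit sphere. Since $q_i$ is even, we may replace $W(d)$ by $\frac12(W(d)+W(-d))$. Extend $W$ homogeneously of degree two. Then

$$q_i(d)+a_i^TW(d)>0\qquad(d\ne0,\ i=0,\dots,m).\tag{4.2}$$

*Step 2: a metric with this acceleration at $x^*$.* Put

$$\rho(d)=d^TW(d),\qquad V(d)=\tfrac12\big(W(d)-\nabla\rho(d)\big).$$

The map $V$ is even, homogeneous of degree two, and smooth for $d\ne0$. Since $\rho$ is homogeneous of degree three, Euler's identity gives $d^TV(d)=-\rho(d)$.

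Let $\chi:R^n\to R^n$ be smooth and compactly supported, with $\chi(x)=x-x^*$ near $x^*$. A cutoff makes $\sup\|\chi\|$ as small as we wish. Define

$$\tfrac12F(x,d)^2=\tfrac12\|d\|^2+\chi(x)^TV(d).$$

The second derivatives of $V$ are bounded on $R^n\setminus\{0\}$. So if $\sup\|\chi\|$ is small, $F$ is a reversible Finsler metric with $\frac12\|d\|\le F(x,d)\le2\|d\|$. In particular it is complete.

At an instant when $\gamma=x^*$ and $\gamma'=d$, the Euler–Lagrange equation reads $\gamma''+DV(d)^Td=V(d)$. Differentiating $d^TV=-\rho$ gives $DV(d)^Td=-\nabla\rho(d)-V(d)$. Hence

$$\Gamma(x^*,d)=2V(d)+\nabla\rho(d)=W(d).\tag{4.3}$$

*Step 3: a fixed ball.* Along a geodesic with $\gamma=x$ and $\gamma'=d$,

$$(f_i\circ\gamma)''+k_i\big((f_i\circ\gamma)'\big)^2=d^T\nabla^2f_i(x)d+k_i\big(\nabla f_i(x)^Td\big)^2+\nabla f_i(x)^T\Gamma(x,d).$$

The right side is continuous and homogeneous of degree two in $d$. By (4.2) and (4.3), it is positive for $x=x^*$ and $d\ne0$. So there are $c,r>0$ such that it is at least $c\|d\|^2$ for all $x\in B_r$ and all $i$.

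Now use the chain rule,

$$(\psi_i\circ f_i\circ\gamma)''=\psi_i'\Big[(f_i\circ\gamma)''+\frac{\psi_i''}{\psi_i'}\big((f_i\circ\gamma)'\big)^2\Big].$$

Since $\psi_i''/\psi_i'\ge k_i$, this proves (4.1) for $\delta\le r$.

Decrease $r$ so that, along geodesics in $B_r$,

$$\big(\|\gamma-x^*\|^2\big)''=2\|\gamma'\|^2+2(\gamma-x^*)^T\Gamma(\gamma,\gamma')\ge0 .$$

Let $\delta\le\delta_0:=r/9$. Two points of $B_\delta$ are joined by a minimizing geodesic. Its Finsler length is at most $4\delta$, so its Euclidean length is at most $8\delta$, and it lies in $B_r$. The function $\|\gamma-x^*\|^2$ is convex along it, so it lies in $B_\delta$. □

**Corollary 4.1** *Let $x^*\in\operatorname{int}X$, and let (C) hold at $x^*$ in the full case. Take $\psi_0(t)=t$ and $\psi_i(t)=e^{pt}$ for $i\ge1$. There are one reversible Finsler metric, one ball about $x^*$, and $p_1$ with the following property. For all $p\ge p_1$ and all $0\ne\mu\ge0$, the function $L(\cdot,\mu)$ is strongly convex along the geodesics in that ball.*

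*Proof* Apply Lemma 2.2 with $k_0=0$ and then Theorem 4.1. Sum (4.1) with the weights $\mu_i$. □

## 5 Examples

The first example compares the results with those of [1] and shows why round neighborhoods are used. The second shows that the Finsler metric in Theorem 4.1 cannot always be chosen Riemannian.

**Example 5.1** Let

$$f_0(x)=-x_1+2x_2^2,\qquad f_1(x)=x_1-x_2^2,\qquad b_1=0 .$$

The solution is $x^*=0$, with $\lambda^*=1$. Take $\psi_0(t)=t$ and $\psi_1(t)=e^{pt}$, so that the optimal multiplier of (EP) is $u=1/p$. At the point $(x_1,0)$,

$$\partial^2L/\partial x_2^2=4-2up\,e^{px_1}.$$

For $u=1/p$ this is negative when $x_1>(\ln2)/p$, so the region of convexity shrinks with $p$. For $u>2/p$ it is negative at $x^*$ itself.

Now let $X$ be the disc $\|x\|\le R$, with $R<1/2$. We check $(C_k)$ at every $z\in X$, for $k=(0,p)$ and any $p>0$. A multiplier $\lambda\ne0$ at $z$ satisfies

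$$\big(\lambda_1-\lambda_0,\ (4\lambda_0-2\lambda_1)z_2\big)=-tz$$

for some $t\ge0$, with $t=0$ unless $\|z\|=R$. The computation in (3.5) shows that $\tau\ge t$.

If $z_2\ne0$, then $t=2\lambda_1-4\lambda_0$, so $\lambda_1>\lambda_0$. This gives $\lambda_1-\lambda_0\le tR\le2R(\lambda_1-\lambda_0)$, which is impossible. Hence $z_2=0$ and $t\ge|\lambda_1-\lambda_0|/R$. Therefore

$$Q_k(\lambda,d)+\tau(\lambda,d)\ge(t+p\lambda_1)d_1^2+(4\lambda_0-2\lambda_1+t)d_2^2,$$

and both coefficients are positive. By Theorem 3.2 and Corollary 3.1, the Lagrangian has exactly one stationary point on the disc for every $p>0$ and every $u\ge0$.

Both the size and the shape of the disc matter. If $R>1/2$, then for large $u$ the point $(-R,0)$ is stationary. The second derivative of $L$ along the circle at this point has the sign of $4\omega_0-2\omega_1+(\omega_1-\omega_0)/R$, which is negative. Similarly, on a square $[-\delta,\delta]^2$ of any size, the point $(-\delta,0)$ is stationary and not a local minimizer once $\omega_1>2\omega_0$.

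**Example 5.2** Let $\vartheta_l=2\pi l/5$, and consider

$$\min\ x_3-x_1^2-x_2^2\quad\text{s.t. } x_1\cos\vartheta_l+x_2\sin\vartheta_l-x_3\le0,\quad l=1,\dots,5,$$

with $X=R^3$ and $x^*=0$. The multiplier is not unique. Every nonzero $\lambda\in\Lambda$ satisfies

$$\lambda_0=\sum_{l\ge1}\lambda_l>0,\qquad\sum_{l\geq1}\lambda_l(\cos\vartheta_l,\sin\vartheta_l)=0 .$$

No two of these five planar vectors are parallel, so $M(\lambda)=\{0\}$. Thus (C) holds, and Theorems 3.1 and 4.1 apply.

Suppose that, for some $C^2$ functions $\psi_i$ with $\psi_i'>0$, all $\psi_i\circ f_i$ are convex along the geodesics of some metric near $0$. Let $W=\Gamma(0,\cdot)$ and $d_l=(-\sin\vartheta_l,\cos\vartheta_l,0)$. Since $a_0^Td_l=a_l^Td_l=0$, the second derivatives of $\psi_0$ and $\psi_l$ do not contribute in the direction $d_l$. Convexity for the indices $0$ and $l$ therefore gives

$$W_1(d_l)\cos\vartheta_l+W_2(d_l)\sin\vartheta_l\ge W_3(d_l)\ge2,\qquad l=1,\dots,5.$$

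For a Riemannian metric, $W$ is quadratic. The left side is then a homogeneous cubic in $(\cos\vartheta_l,\sin\vartheta_l)$, so it contains only the frequencies 1 and 3. Its sum over $l$ is zero, a contradiction. The same argument excludes a local $C^2$ diffeomorphism of the variables, because the image of a straight line has an acceleration that is quadratic in its velocity.

## 6 Conclusions

When the second-order condition holds at all Fritz John multipliers, the transformations of [1] give much more than a saddle point at one multiplier. On a fixed ball the Lagrangian has a unique stationary point for every multiplier. The same is true on a compact convex ground set if the condition holds at each of its points. The condition is necessary for the growth inequality behind these statements. At interior points it also characterizes local strong convexification in a Finsler metric.

Two matters remain open. The radius in Theorem 3.1 comes from a compactness argument, and an explicit estimate would be useful in computation. Theorem 4.1 is local, and we do not know whether the hypothesis of Theorem 3.2 yields a single convexifying Finsler metric on all of $X$.
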